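# On the Number of Modules in Reusable Termination Proofs of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bossi, Cocco, Etalle and Rossi prove termination of a hierarchy of logic programs by giving each module its own level mapping. We determine how far their method reaches when the proof must be *reusable*: the program calls an unspecified library, and the level mappings may not depend on it. We consider definite well-moded programs that have a single library-independent, ordinal-valued level mapping on their inputs, and we allow any equivalent rewriting before the method is applied. If the values lie below $\omega+k$ for some finite $k$, two modules suffice. There is a program with values below $\omega\cdot2$ for which no number of modules suffices. For computable mappings with values below $\omega\cdot n$, $n$ modules suffice and may be necessary, and at $\omega^2$ again no number suffices. The lower bounds hold even if the rewritten program uses negation, its level mappings are not computable, and its model is chosen anew for each library.

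## 1 Introduction

A module is usually written once and then linked with many libraries. One would like its termination proof to be written once as well.

The usual tool for such proofs is acceptability (Apt and Pedreschi 1993). It asks for a level mapping, from ground atoms to natural numbers, that decreases along the clauses. Its first modular versions (Apt and Pedreschi 1994; Marchiori 1996) relate the level mappings of different modules to each other. Bossi, Cocco, Etalle and Rossi (2002), extending Etalle, Bossi and Cocco (1999), remove this requirement for hierarchies of general programs. Their hypotheses still mention a model of the whole program. In most of their examples, however, any complete model will do, so the level mappings remain valid when the lowest module is replaced. We call a proof *reusable* if its level mappings do not depend on the library.

An obvious way to strengthen the method is to allow ordinal levels. For a fixed definite program this adds no power in principle (De Schreye and Serebrenik 2002). An unspecified library resembles a random assignment, and there a given program text may need ordinals (Apt and Plotkin 1986). This alone is no limitation of the modular method. A hierarchy of $n$ modules already encodes ordinals below $\omega\cdot n$, and a program that is badly divided can be rewritten.

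We therefore ask how many modules a reusable proof needs *after the best possible rewriting*. We consider definite well-moded programs with a *ranking*, that is, a library-independent level mapping that measures only inputs and takes ordinal values. All of them terminate with every well-moded terminating definite library. The answer is as follows.

| Ranking | Values below | Modules needed in the worst case |
|---|---|---|
| arbitrary | $\omega$ | $1$ |
| arbitrary | $\omega+k$, $1\le k<\omega$ | $2$ |
| arbitrary | $\omega\cdot2$ | no finite number |
| computable | $\omega\cdot n$ | $n$ |
| computable | $\omega^2$ | no finite number |

The third line is our main result. The modular method sorts *predicates* into finitely many layers, with natural numbers as levels inside each layer. A ranking below $\omega\cdot2$ sorts *atoms* into two such layers. Thus two layers of atoms cannot always be replaced by any number of layers of predicates. The second line shows that $\omega\cdot2$ is the least ordinal at which this happens. The fourth shows that each additional module nevertheless adds power.

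Growth rates cannot give these lower bounds, since one module already computes every total computable function. We use adversary arguments, which build a library while the rewritten program runs.

Section 2 fixes the definitions. Section 3 proves the lower bounds for computable rankings, and Section 4 constructs the example at $\omega\cdot2$. Section 5 gives the matching transformations. Section 6 draws consequences for other proof methods, and Section 7 discusses further related work.

## 2 Preliminaries

We follow the terminology of Bossi et al. (2002). Programs are general programs over a fixed finite set of function symbols, which includes $0$, $s$ and the list constructors. We identify $n$ with the numeral $s^n(0)$. We write $\|t\|$ for the number of consecutive symbols $s$ at the top of a term $t$, and $(x)_+$ for $\max(x,0)$.

### 2.1 Calls, Children and Outcomes

Programs are executed by LDNF-resolution, with subsidiary trees built in full. A ground literal $\neg B$ fails if $B$ has a computed answer, succeeds if $B$ fails finitely, and otherwise flounders or diverges with $B$. A non-ground negative literal flounders. The *calls* of a query are the atoms selected in its tree or in a subsidiary tree. Atoms are considered up to renaming.

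Let $H\leftarrow L_1,\dots,L_m$ be a clause, $\theta$ an mgu of $A$ and $H$, and $\theta'$ a computed answer for $(L_1,\dots,L_{j-1})\theta$. If $L_j\theta\theta'$ is an atom $B$, or the negation of a ground atom $B$, then $B$ is a *child of $A$ at position $j$*. The *outcome* of $A$ is its set of computed instances, together with a flag saying whether some derivation flounders.

We use the standard compositional properties of finite LDNF-trees. For an atom $A$ defined in the program:

- its children at position $j$ can be computed from $A$, the clauses for its predicate, and the outcomes of its children at earlier positions;
- its outcome can be computed in the same way from the outcomes of all its children.

In both cases finite data give a finite result. Moreover, a child of a call is a call. We always write $b\ge1$ for a bound on the length of the clause bodies of the program under discussion.

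### 2.2 Acceptability and Hierarchies

A *level mapping* $|\ |$ maps ground atoms to natural numbers, with $|\neg A|=|A|$. An atom $A$ is *bounded* if the levels of its ground instances have a maximum, written $\max|A|$. A model is *complete* if it satisfies Clark's completion for the predicates on which negative literals depend. For definite programs every model is complete.

A program is *acceptable* wrt. $|\ |$ and $M$ if, for every ground instance $A\leftarrow\mathbf A,B,\mathbf B$ of one of its clauses,
$$M\models\mathbf A\quad\text{implies}\quad |A|>|B|.$$
A program $P=P_1\cup\dots\cup P_n$ is a *hierarchy* if no predicate defined in $P_i$ occurs in $P_j$ for $j<i$. A query is *strongly bounded* if each of its calls that is defined in a module $P_i$ is bounded wrt. the level mapping $|\ |_i$ of that module.

**Theorem 1 (Bossi et al. 2002, Theorem 13).** *Let $M$ be a complete model of a hierarchy in which each $P_i$ is acceptable wrt. $|\ |_i$ and $M$. Then every strongly bounded query has only finite LDNF-derivations.*

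A moding divides argument positions into inputs and outputs. A clause is *well-moded* if every variable in a body input occurs in a head input or an earlier body output, and every variable in a head output occurs in a head input or a body output. A query is treated as a body without a head. For a well-moded program and query, all calls have ground inputs (Bossi et al. 2002, Lemma 19). They are therefore bounded wrt. every *moded* level mapping, that is, every level mapping that ignores outputs.

### 2.3 Clients and Reusable Proofs

We reserve a binary predicate $r$, with mode $r(+,-)$, for the library.

**Definition 2 (Client, Table).** A *client* is a program that does not define $r$. A *table* is a finite set of ground unit clauses for $r$.

Tables are the simplest libraries. Asking for reusability only over tables makes the lower bounds stronger.

**Definition 3 (Reusable Proof).** Let $P$ be a client and $\mathcal Q$ a set of ground atoms. A *reusable proof with $n$ modules* for $\mathcal Q$ consists of a hierarchy $P=P_1\cup\dots\cup P_n$ and level mappings $|\ |_1,\dots,|\ |_n$ such that, for every table $D$:

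1. there is a complete model $M_D$ of $P\cup D$ such that each $P_i$ is acceptable wrt. $|\ |_i$ and $M_D$;
2. every $Q\in\mathcal Q$ is strongly bounded in $P\cup D$, where the lowest module $D$ has the zero level mapping;
3. every call of such a $Q$ with predicate $r$ has a ground first argument.

Conditions 1 and 2 are the hypotheses of Theorem 1. Condition 3 says that the library is used in its declared mode.

**Definition 4 (Module Number).** A client $P'$ *implements* a client $P$ if, for every table $D$, the same ground atoms defined in $P$ succeed in $P'\cup D$ and in $P\cup D$. The *module number* $\mu(P)$ is the least $n\ge1$ such that some implementation of $P$ has a reusable proof with $n$ modules for the ground atoms defined in $P$. If there is no such $n$, then $\mu(P)=\infty$.

An implementation may use new predicates and negation, and need not be well-moded.

For a definite client $P$, let $M_P^*$ be the least Herbrand model of $P$ that contains all ground $r$-atoms.

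**Definition 5 (Ranking).** An *$\alpha$-ranking* of a definite well-moded client $P$ is a map $\rho$ from ground atoms to ordinals below $\alpha$ that ignores outputs and satisfies the acceptability condition wrt. $M_P^*$. For $\alpha\le\omega^2$, it is *computable* if the numbers $i,m$ with $\rho(A)=\omega\cdot i+m$ can be computed from $A$.

Suppose that $P$ has a ranking. Let $R$ be a definite well-moded library that shares only $r$ with $P$ and terminates on well-moded queries. In $P\cup R$, the rank decreases from each well-moded call defined in $P$ to its children. By transfinite induction, $P\cup R$ terminates on well-moded queries. In particular it terminates on ground queries, and so it is acceptable (Apt and Pedreschi 1993). Hence one module is always enough if the level mapping may depend on $R$.

**Remark 6.** Call a definite well-moded client $P$ an *$n$-hierarchy* if it is a hierarchy of $n$ modules, each acceptable wrt. a moded level mapping and $M_P^*$. Taking $M_D=M_P^*$ gives a reusable proof with $n$ modules for all ground atoms. An $n$-hierarchy also has an $(\omega\cdot n)$-ranking: give an atom $A$ defined in $P_i$ the rank $\omega\cdot(i-1)+|A|_i$, and all other atoms the rank $0$.

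When we specify the level mapping of a module, atoms not defined in it receive level $0$.

## 3 Hierarchical Lower Bounds

We begin with two technical lemmas, which are also used in Section 4. Fix a client $P=P_1\cup\dots\cup P_n$ with a reusable proof for a ground atom $Q$.

The *layer* of an atom is $i$ if it is defined in $P_i$, and $0$ if it is not defined in $P$. For a bounded atom $A$ of layer $i>0$, put $d(A)=\max|A|_i$. This number does not depend on the table.

**Lemma 7.** *Let $D$ be a table, $A$ a call of $Q$ in $P\cup D$ of layer $i>0$, and $B$ a child of $A$. Then either $B$ has a smaller layer, or it has layer $i$ and $d(B)<d(A)$.*

*Proof.* This is the main step in the proof of Theorem 9 of Bossi et al. (2002). The layer of $B$ is at most $i$, since $P$ is a hierarchy. Every ground instance $B'$ of $B$ extends to a ground instance of the clause that produced $B$, whose head is an instance of $A$. By soundness of LDNF-resolution for complete models, the earlier body literals are true in $M_D$. Hence $|B'|_i<\max|A|_i$. ∎

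By induction on the layer and on $d$, every call has a finite tree. It thus has finitely many children and a finite outcome.

Our tables describe finite sequences of natural numbers. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$, and then call $\tau$ an *extension* of $\sigma$. Equality is allowed. The empty sequence is $\varepsilon$. The *code* $\overline\sigma$ of a sequence and its table $D_\sigma$ are given by
$$\overline\varepsilon=[\,],\qquad \overline{\sigma a}=[a\mid\overline\sigma],\qquad D_\sigma=\{r(\overline\tau,a)\mid \tau a\sqsubseteq\sigma\}.$$
Given the entries read so far, the table supplies the next one.

**Definition 8 (Reached and Settled Atoms).** An atom is *reached at $\sigma$* if it is a call of $Q$ in $P\cup D_\tau$ for every extension $\tau$ of $\sigma$. It is *settled at $\sigma$* if it has the same outcome in all these programs.

Both properties pass from $\sigma$ to its extensions, and $Q$ is reached at $\varepsilon$. We say that $a$ is *exceptional* for $A$ at $\sigma$ if $A=r(u,v)$ and $u$ is the code of an extension of $\sigma a$. There is at most one exceptional number, and it can be computed.

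**Lemma 9.** *Let $A$ be reached at $\sigma$.*

1. *If $A$ has layer $0$ and $a$ is not exceptional, then $A$ is settled at $\sigma a$.*
2. *Let $A$ have positive layer. If its children in $P\cup D_\sigma$ at positions below $j$ are settled at $\sigma$, then its children at position $j$ are the same for all extensions of $\sigma$, and are reached at $\sigma$. If all its children are settled at $\sigma$, so is $A$.*

*Proof.* (1) An atom of layer $0$ whose predicate is not $r$ always fails. Otherwise $A=r(u,v)$ with $u$ ground. Extending $\sigma a$ adds only facts whose first argument codes an extension of $\sigma a$, and none of these unifies with $A$.

(2) Use induction on $j$ and the compositional properties of Section 2.1. ∎

A *$0$-block* is a sequence of length one. An *$(i+1)$-block* is a number $a$ followed by exactly $a$ many $i$-blocks. By induction, no $i$-block is a proper prefix of another.

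Backtracking allows a call of small level to make arbitrarily many calls to lower modules. For this reason the next lemma settles a whole set of calls at once.

**Lemma 10.** *Let $S$ be a finite set of atoms of layer at most $i$, all reached at $\sigma$. There is an $i$-block $\beta$ such that all atoms of $S$ are settled at $\sigma\beta$.*

*Proof.* We use induction on $i$.

*Base.* Choose a number that is exceptional for no member of $S$, and apply Lemma 9(1).

*Induction step.* Let $i>0$. We first prove the following claim, for all $S$ and $\sigma$ as in the statement, by induction on $\ell$.

> If $d(A)<\ell$ for every $A\in S$ of layer $i$, then $S$ is settled at $\sigma\gamma$ for some concatenation $\gamma$ of exactly $b^\ell$ many $(i-1)$-blocks.

For $\ell=0$ there are no atoms of layer $i$, and the hypothesis for $i-1$ applies.

For $\ell+1$ we extend the sequence in $b$ rounds. In round $j$, let $S_j$ consist of the children at position $j$, for the current table, of the members of $S$ of layer $i$. Add to $S_1$ the members of $S$ of smaller layer. The earlier rounds have settled all children at earlier positions, so the finite set $S_j$ is reached at the current sequence by Lemma 9(2). By Lemma 7, its members of layer $i$ have $d<\ell$. We can therefore settle $S_j$ with $b^\ell$ further blocks. After round $b$, Lemma 9(2) shows that $S$ is settled. This proves the claim.

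Now choose $\ell$ greater than $d(A)$ for all $A\in S$ of layer $i$. Append the number $b^\ell$ to $\sigma$, and apply the claim to the resulting sequence. Then $b^\ell$ followed by $\gamma$ is the required $i$-block. ∎

Reusability is needed in the last step, where $\ell$ is chosen before the table is extended.

**Example 11.** Let `NEST` be the following client. The last position of `rep` is an output, and the other positions of `rep` and `goal` are inputs.

```
n1: rep(I,0,H,H).
n2: rep(0,s(K),H,H2)    ← r(H,A), rep(0,K,[A|H],H2).
n3: rep(s(I),s(K),H,H2) ← r(H,A), rep(I,A,[A|H],H1),
                          rep(s(I),K,H1,H2).
n4: goal(I)             ← r([],A), rep(I,A,[A],H), r(H,B).
```

It has a computable $\omega^2$-ranking, which gives $r$-atoms rank $0$ and has
$$\rho(\mathtt{rep}(i,k,h,h'))=\omega\cdot\|i\|+\|k\|,\qquad \rho(\mathtt{goal}(i))=\omega\cdot(\|i\|+1).$$

Consider the table $D_\sigma$, and let $\tau\sqsubseteq\sigma$. By induction on $(i,k)$, the atom $\mathtt{rep}(i,k,\overline\tau,h)$ succeeds exactly when $h=\overline{\tau\gamma}$, where $\tau\gamma\sqsubseteq\sigma$ and $\gamma$ consists of $k$ many $i$-blocks. Hence $\mathtt{goal}(n-1)$ succeeds exactly when some proper prefix of $\sigma$ is an $n$-block.

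For $n\ge1$, let $\mathtt{NEST}_n$ be the specialization of `NEST` to $\mathtt{goal}(n-1)$. It has a separate predicate $\mathtt{rep}_i$ in place of $\mathtt{rep}(i,\dots)$ for each $i<n$, and a nullary predicate `goal`. It inherits a computable $(\omega\cdot n+1)$-ranking. With one module for each predicate, it is an $(n+1)$-hierarchy: give $\mathtt{rep}_i(k,h,h')$ level $\|k\|$ and `goal` level $1$.

**Theorem 12.** *For every $n\ge1$, $\mu(\mathtt{NEST}_n)=n+1$. Moreover, $\mu(\mathtt{NEST})=\infty$.*

*Proof.* Remark 6 gives $\mu(\mathtt{NEST}_n)\le n+1$. Suppose that an implementation of $\mathtt{NEST}_n$ has a reusable proof with $n$ modules. By Lemma 10, `goal` is settled at some $n$-block $\beta$. It then has the same outcome with $D_\beta$ as with $D_{\beta0}$. But in $\mathtt{NEST}_n$ it fails with the first table and succeeds with the second, a contradiction.

For `NEST`, apply the same argument to $\mathtt{goal}(n-1)$, for each $n$. ∎

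## 4 A Client with a Ranking below ω·2

The client `NEST` is prepared to read every block, which is why its ranks are large. We now build a client that reads only the sequences produced by a computable adversary. The adversary cannot know the level mappings of its opponent, so it guesses them and retracts wrong guesses. The difficulty is to keep the ranks small even when the opponent has no reusable proof and the adversary runs forever.

### 4.1 Computable Functions in One Module

The following is a moded variant of the theorem of Bezem (1993) that recurrent programs compute all total computable functions.

**Lemma 13.** *Let $f$ be a total computable function on ground terms. There is a $1$-hierarchy $C_f$, in which $r$ does not occur, whose least model contains $\mathtt{try}(x,0,y)$ exactly when $y=f(x)$.*

*Proof.* Since there are finitely many function symbols, a deterministic machine for $f$, including the conversions between terms and strings, can be written as finitely many unit clauses $\mathtt{step}(u,v)$. Their first arguments are pairwise non-unifiable, and all variables of $v$ occur in $u$. We arrange that the run from $[0,x]$ stops after $t(x)$ steps in $[1,f(x)]$, and meets no other term of the form $[1,y]$. Add the clauses

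```
steps(0,C,C).
steps(s(N),C,C2) ← step(C,C1), steps(N,C1,C2).
try(X,N,Y)       ← steps(N,[0,X],[1,Y]).
try(X,N,Y)       ← steps(N,[0,X],C), try(X,s(N),Y).
```

The last position of each predicate is its only output. Give `step` level $0$, give $\mathtt{steps}(n,c,c')$ level $\|n\|$, and put
$$|\mathtt{try}(x,n,y)|=\|n\|+1+2\,(t(x)+1-\|n\|)_+.$$
Only the recursive call of `try` needs checking. If the atom before it is true, then $\|n\|\le t(x)$, so the level drops by one. ∎

### 4.2 The Adversary

Enumerate effectively all clients together with their divisions into hierarchies. Let $P=P_1\cup\dots\cup P_n$ have number $e$, and put $Q_e=\mathtt{walk}(e,[\,])$. We do not assume that $P$ has a reusable proof.

The *adversary for $e$* has a global variable $\sigma$, initially $\varepsilon$, and numbers its computation steps $1,2,\dots$. It runs $\mathrm{Settle}(Q_e)$, where the procedures are as follows.

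- **$\mathrm{Settle}(A)$, for $A$ of layer $0$.** If $A$ has an exceptional number at $\sigma$, wait until the step count exceeds it. Append the number of the current step to $\sigma$. Return the outcome of $A$ in $P\cup D_\sigma$.

- **$\mathrm{Settle}(A)$, for $A$ of positive layer.** Store the value $\tau$ of $\sigma$. For $\ell=1,2,\dots$, make an *attempt*: reset $\sigma$ to $\tau$ and run $\mathrm{Eval}(A,\ell)$. Return the result of the first attempt that is not aborted.

- **$\mathrm{Eval}(A,\ell)$.** If $\ell=0$, abort the innermost current attempt. Otherwise, for $j=1,\dots,b$, compute the children of $A$ at position $j$ from the results obtained so far. For each such child $B$ in turn, run $\mathrm{Eval}(B,\ell-1)$ if $B$ has the same layer as $A$, and $\mathrm{Settle}(B)$ otherwise. Return the outcome of $A$ computed from these results.

Let $\sigma^e_t$ be the value of $\sigma$ after $t$ steps. If the adversary stops, put $\sigma^e_t=\varepsilon$ for all later $t$. The function $(e,t)\mapsto\sigma^e_t$ is total and computable. A sequence is *permanent for $e$* if it is a prefix of $\sigma^e_t$ for all large $t$.

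**Lemma 14.** *The following hold for every $e$.*

1. *For each sequence $\tau a$, the times $t$ with $\tau a\sqsubseteq\sigma^e_t$ form an interval. If it is non-empty, then $a\ge1$, the interval starts at $a$, and $\sigma^e_a=\tau a$.*
2. *The permanent sequences form a finite chain under $\sqsubseteq$.*

*Proof.* By induction on the layer, the value of $\sigma$ at the start of an invocation of Settle remains a prefix of $\sigma$ throughout that invocation. So each step leaves $\sigma$ unchanged, cuts it to a prefix, or appends its own number. Hence $\tau a$ can become a prefix only at step $a$, when $a$ is appended to $\tau$. This proves (1).

If the adversary stops, only $\varepsilon$ is permanent. Suppose that it does not stop. Nested invocations of Settle have decreasing layers, so there is an innermost invocation that never returns. Its layer is positive. All invocations of Settle inside it return finite results, so each of its attempts ends, by induction on $\ell$. It therefore makes infinitely many attempts, and resets $\sigma$ infinitely often to the same value $\tau$. Every permanent sequence is a prefix of $\tau$. ∎

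**Lemma 15.** *If hierarchy number $e$ has a reusable proof for $Q_e$, then its adversary stops, and $Q_e$ is settled at the final value of $\sigma$.*

*Proof.* Say that an invocation on $A$ *ends correctly* if it returns, $A$ is settled at the resulting $\sigma$, and the result is the outcome of $A$ in $P\cup D_\sigma$. We show by induction on the layer that $\mathrm{Settle}(A)$ ends correctly whenever $A$ is reached at the starting value of $\sigma$.

*Base.* This is Lemma 9(1).

*Induction step.* Let $i>0$, and let $B$ have layer $i$ and be reached when $\mathrm{Eval}(B,\ell)$ starts. We claim that this invocation either ends correctly or aborts its attempt, and that it does not abort if $\ell>d(B)$.

We use induction on $\ell$, the case $\ell=0$ being immediate. An invocation that returns can only have extended $\sigma$, so children that have been settled remain settled. When position $j$ is treated, Lemma 9(2) therefore shows that the computed children are the true ones and are reached. Those of smaller layer are handled correctly by the induction on the layer. Those of layer $i$ are covered by the induction on $\ell$. If $\ell>d(B)$, they have $d<\ell-1$ by Lemma 7, so none of them aborts. If no abort occurs, $B$ is finally settled by Lemma 9(2). This proves the claim.

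Every attempt of $\mathrm{Settle}(A)$ starts at the same sequence, at which $A$ is reached. By the claim, the invocation ends correctly at attempt $d(A)+1$ at the latest. ∎

### 4.3 The Client

Define two decidable relations on ground terms:

- $\mathtt{new}(e,\overline\tau,t)$ holds if $\sigma^e_t=\tau t$;
- $\mathtt{open}(e,\overline\tau,t)$ holds if $\tau\sqsubseteq\sigma^e_t$, or if $t$ is smaller than the last entry of $\tau$.

Both are false on arguments of any other form. Let $f$ map $[0,x,y,z]$ to $1$ when $\mathtt{new}(x,y,z)$ holds, map $[1,x,y,z]$ to $1$ when $\mathtt{open}(x,y,z)$ holds, and map everything else to $0$.

The client `WALK` consists of $C_f$ and the clauses below. Here `new` and `open` abbreviate the corresponding atoms $\mathtt{try}([\dots],0,1)$, which we call *tests*. All positions of `walk` and `scan` are inputs.

```
w1: walk(E,H)        ← r(H,0).
w2: walk(E,H)        ← r(H,A), scan(E,H,0,A).
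w3: scan(E,H,T,s(A)) ← open(E,H,T), scan(E,H,s(T),A).
w4: scan(E,H,T,0)    ← new(E,H,T), walk(E,[T|H]).
```

The predicate `scan` reads an answer of the library one symbol at a time, and gives up once the adversary has retracted the history `H`. For a retracted history, the work is thus bounded independently of the answer.

**Theorem 16.** *The definite well-moded client `WALK` has an $(\omega\cdot2)$-ranking, and $\mu(\mathtt{WALK})=\infty$.*

*Proof.* **The ranking.** Give $r$-atoms rank $0$, and give the atoms of $C_f$ their finite levels from Lemma 13. For a ground `walk` or `scan` atom $X$, write $X\to Y$ if there is a ground clause instance $X\leftarrow\mathbf A,Y,\mathbf B$ with $\mathbf A$ true in $M^*_{\mathtt{WALK}}$. It suffices to show that
$$\rho(X)=\sup\{\rho(Y)+1\mid X\to Y\}$$
is well defined and below $\omega\cdot2$. We do this in three steps.

(a) *A `walk` atom has finite rank, unless it is $\mathtt{walk}(e,\overline\tau)$ with $\tau$ permanent for $e$.*

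If its arguments are not a numeral and a code, only two tests can be reached. Both are false, and the rank is finite.

Otherwise, let $\tau$ be non-permanent. By Lemma 14(1), there is a $t^*$ that exceeds the last entry of $\tau$ and all $t$ with $\tau\sqsubseteq\sigma^e_t$. By the definitions of the tests, every reachable `scan` atom has the form $\mathtt{scan}(e,\overline{\tau'},t,u)$, where $t\le t^*$ and $\tau'$ is $\tau$ or an extension of $\tau$ among $\sigma^e_0,\dots,\sigma^e_{t^*-1}$. So there are finitely many pairs $(\tau',t)$, and finitely many reachable tests. From one `scan` atom to the next on a path, either $\tau'$ grows, or it stays fixed and $t$ grows. Hence the paths have bounded length, and the rank is finite.

(b) *The rank of a `scan` atom.*

From $\mathtt{scan}(x,y,z,u)$ one reaches a single chain of at most $\|u\|+1$ `scan` atoms, finitely many tests, and at most one `walk` atom at the end of the chain. If that `walk` atom is absent or has finite rank, the `scan` atom has finite rank. If it has rank $\omega+m$, the `scan` atom has rank at most $\omega+m+\|u\|+1$.

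(c) *If $\tau$ is permanent for $e$, then $\mathtt{walk}(e,\overline\tau)$ has rank below $\omega\cdot2$.*

By Lemma 14(2), we may use induction downwards from the longest permanent sequence. The successors of the atom are $r$-atoms and the atoms $\mathtt{scan}(e,\overline\tau,0,u)$. The chain from the latter can end in a `walk` atom only if $u$ is a numeral $a$, and that atom is $\mathtt{walk}(e,\overline{\tau a})$. At most one sequence $\tau a$ is permanent. By (a) and (b), all successors but at most one therefore have finite rank. The remaining one has rank below $\omega\cdot2$, by (b) and the induction hypothesis. So the supremum is below $\omega\cdot2$.

Steps (a) and (c) cover all `walk` atoms, and (b) then covers all `scan` atoms.

**The lower bound.** Suppose that an implementation of `WALK` has a reusable proof, and let $e$ be the number of its hierarchy. By Lemma 15, the adversary for $e$ stops with a sequence $\sigma$ at which $Q_e$ is settled. In the implementation, $Q_e$ thus has the same outcome with $D_\sigma$ as with $D_{\sigma0}$.

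In `WALK`, a successful derivation of $Q_e$ must use `w1`. All entries of $\sigma$ are positive, so $Q_e$ fails with $D_\sigma$.

On the other hand, let $\tau a\sqsubseteq\sigma$. Lemma 14(1) shows that $\mathtt{new}(e,\overline\tau,a)$ holds, and that $\mathtt{open}(e,\overline\tau,t)$ holds for all $t<a$. With $D_{\sigma0}$, clauses `w2`–`w4` therefore lead from $\mathtt{walk}(e,\overline\tau)$ to $\mathtt{walk}(e,\overline{\tau a})$. So $Q_e$ leads to $\mathtt{walk}(e,\overline\sigma)$, which succeeds by `w1`. This is a contradiction. ∎

## 5 Compiling Rankings into Modules

We now show that the bounds of the last two sections cannot be improved. Both transformations use a depth-bounded meta-interpreter, a familiar device (Sterling and Shapiro 1986).

Let $P$ be a definite well-moded client with a ranking $\rho$. An atom is *internal* if its predicate occurs in $P$ and is not $r$. For an internal atom $A$, let $A^{in}$ be the list consisting of a numeral for its predicate followed by its inputs, and let $A^{out}$ be the list of its outputs. We put $\rho(A^{in})=\rho(A)$.

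Write $B^F$ for $\mathtt{run}(F,B^{in},B^{out})$ if $B$ is internal, and for $B$ itself otherwise. For each clause $A\leftarrow B_1,\dots,B_m$ of $P$, the program `RUN` has the clause
$$\mathtt{run}(s(F),A^{in},A^{out})\leftarrow B_1^F,\dots,B_m^F.$$
All predicates introduced in this section are new, and the last position of each is its only output.

Let $D$ be any set of ground $r$-atoms, possibly infinite. In a *proof tree* for $P\cup D$, the children of a node are the internal body atoms of a ground clause instance whose $r$-atoms lie in $D$. Its *height* is the largest number of nodes on a branch. Two facts follow by induction:

- if $\mathtt{run}(f,x,y)$ is true in $\mathtt{RUN}\cup D$, then $x=A^{in}$ and $y=A^{out}$ for some $A$ true in $P\cup D$;
- if $A$ has a proof tree of height at most $f$, then $\mathtt{run}(f,A^{in},A^{out})$ is true in $\mathtt{RUN}\cup D$.

Here and below, truth refers to the least Herbrand model.

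### 5.1 Computable Rankings

**Theorem 17.** *A definite well-moded client with a computable $(\omega\cdot n)$-ranking is implemented by an $n$-hierarchy.*

*Proof.* For $n=1$, take the client itself. Let $n\ge2$. Put $\varphi(A^{in})=m+1$ when $\rho(A)=\omega\cdot i+m$, and $\varphi(x)=0$ for other terms $x$.

Module $i$ contains a copy of `RUN` with predicate $\mathtt{run}_i$. Module $1$ also contains $C_\varphi$. For $i\ge2$, module $i$ also contains
$$\mathtt{run}_i(F,X,Y)\leftarrow\mathtt{try}(X,0,G),\ \mathtt{run}_{i-1}(G,X,Y).\tag{1}$$
Finally, for each most general internal atom $A$, module $n$ contains
$$A\leftarrow\mathtt{try}(A^{in},0,G),\ \mathtt{run}_n(G,A^{in},A^{out}).\tag{2}$$
This is an $n$-hierarchy. Use the levels of Lemma 13 on $C_\varphi$, together with
$$|\mathtt{run}_i(f,x,y)|_i=\|f\|+1,\qquad |A|_n=\varphi(A^{in})+2.$$

Fix $D$. By induction on proofs, every internal atom true in the new program is true in $P\cup D$. For the converse, we show by lexicographic induction on $(i,f)$ that $\mathtt{run}_i(f,A^{in},A^{out})$ is true whenever $A$ is true in $P\cup D$ and $\rho(A)<\omega\cdot(i-1)+f$.

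If $\rho(A)\ge\omega\cdot(i-1)$, then $f\ge1$. Take a ground clause instance for $A$ with a true body. Its body atoms have ranks below $\omega\cdot(i-1)+(f-1)$, so the copy of `RUN` applies. Otherwise $i\ge2$ and $\rho(A)<\omega\cdot(i-2)+\varphi(A^{in})$, so clause (1) applies.

Since $\rho(A)<\omega\cdot(n-1)+\varphi(A^{in})$ always holds, clause (2) completes the proof. ∎

### 5.2 Rankings below ω + k

If the ranking is not computable, we cannot compute a depth bound from it. We search for one by iterative deepening. Acceptability concerns all ground atoms, including those never called, so the search must be guarded by evidence that its argument has finite rank. A chain of $k$ nested calls provides this evidence.

**Theorem 18.** *A definite well-moded client with an $(\omega+k)$-ranking, where $1\le k<\omega$, is implemented by a $2$-hierarchy.*

*Proof.* The lower module contains `RUN` and the clauses

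```
chain(0,F,X,X).
grow(F,X,Z,G,G).
grow(F,X,Z,G,G1) ← chain(k,F,X,Z), chain(G,G,Z,Z1),
                   grow(F,X,Z,s(G),G1).
```

For each clause $A\leftarrow B_1,\dots,B_m$ of $P$ and each internal $B_j$, it also contains
$$\mathtt{chain}(s(K),F,A^{in},Z)\leftarrow B_1^F,\dots,B_{j-1}^F,\ \mathtt{chain}(K,F,B_j^{in},Z).\tag{3}$$
The upper module contains

```
more(X,F,F).
more(X,F,s^k(G)) ← chain(k,F,X,Z), grow(F,X,Z,0,G).
```

With $N=b^k$, it also contains, for each most general internal atom $A$,
$$\begin{aligned}A\leftarrow{}&\mathtt{more}(A^{in},k,F_1),\ \mathtt{more}(A^{in},F_1,F_2),\ \dots,\\&\mathtt{more}(A^{in},F_{N-1},F_N),\ \mathtt{run}(F_N,A^{in},A^{out}).\end{aligned}\tag{4}$$
The resulting client $P'$ is definite and well-moded.

**Acceptability.** Suppose that $\mathtt{chain}(c,f,x,z)$ is true in $M^*_{P'}$. Then $c$ is a numeral, and if $c\ge1$ there are terms $x=x_0,\dots,x_c=z$ with
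$$\rho(x_0)>\dots>\rho(x_c).\tag{5}$$
Indeed, a ground instance of (3) with a true body extends to a ground instance of the original clause in which $B_1,\dots,B_{j-1}$ are true in $M_P^*$.

Put $\lambda(z)=\rho(z)$ if this is defined and finite, and $\lambda(z)=0$ otherwise. In the lower module, use the levels
$$\begin{aligned}
|\mathtt{run}(f,x,y)|&=\|f\|,\\
|\mathtt{chain}(c,f,x,z)|&=\|c\|+\|f\|,\\
|\mathtt{grow}(f,x,z,g,g')|&=k+\|f\|+1+2\|g\|+3\,(\lambda(z)+1-\|g\|)_+.
\end{aligned}$$
All decreases are immediate, except for the recursive call of `grow`. Suppose that the two atoms before it are true. Applying (5) to the first shows that $\rho(z)$ is finite, since it lies $k$ descents below an ordinal smaller than $\omega+k$. Applying (5) to the second gives $\|g\|\le\lambda(z)$. Hence the level drops by one.

In the upper module, give `more` level $1$ and the internal atoms level $2$.

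**Equivalence.** Fix $D$. By the last atom of (4), every internal atom true in $P'\cup D$ is true in $P\cup D$.

For the converse, let $h(B)$ be the least height of a proof tree of a true internal atom $B$. We claim that
$$\text{if } c<h(B)\text{ and }c\le f,\text{ then }\mathtt{chain}(c,f,B^{in},z)\text{ is true for some }z.\tag{6}$$
This is clear for $c=0$. For $c\ge1$, the root of any proof tree of $B$ has a child $B'$ with $h(B')\ge c$. Take the first such child. The earlier children have proof trees of height less than $c\le f$. So (3) and the claim for $c-1$ and $B'$ prove (6).

Suppose that $\mathtt{chain}(k,f,x,B^{in})$ is true. By (6), `grow` can count from $0$ up to $h(B)$. Hence
$$\mathtt{more}(x,f,k+h(B))\text{ is true.}\tag{7}$$

Now let $A$ be true in $P\cup D$. Choose a proof tree of $A$ in which all subtrees rooted at distance $k$ from the root have least height. Let $C_1,\dots,C_m$ be their roots, from left to right, so that $m\le N$. Put
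$$f_0=k,\qquad f_i=\max(f_{i-1},\,k+h(C_i)).$$
The subtrees to the left of the path from $A$ to $C_i$ have height at most $f_{i-1}$. So $\mathtt{chain}(k,f_{i-1},A^{in},C_i^{in})$ is true. By (7) or by the unit clause for `more`, so is $\mathtt{more}(A^{in},f_{i-1},f_i)$. The whole tree has height at most $f_m$. Using the unit clause for the remaining $N-m$ occurrences of `more`, we derive $A$ by (4). ∎

### 5.3 The Exact Number of Modules

**Corollary 19.** *Among the definite well-moded clients with an $\alpha$-ranking, the largest module number is $1$ for $\alpha=\omega$, is $2$ for $\omega<\alpha<\omega\cdot2$, and is $\infty$ for $\alpha\ge\omega\cdot2$.*

*Among those with a computable $\alpha$-ranking, where $\omega\le\alpha\le\omega^2$, it is $n$ for $\omega\cdot(n-1)<\alpha\le\omega\cdot n$, and is $\infty$ for $\alpha=\omega^2$.*

*Proof.* The upper bounds follow from Remark 6 and Theorems 17 and 18. For $n\ge2$, the client $\mathtt{NEST}_{n-1}$ has a computable $(\omega\cdot(n-1)+1)$-ranking, and its module number is $n$ by Theorem 12. The infinite values are attained by `WALK` and by `NEST`. ∎

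## 6 Comparing with Other Proof Methods

Bossi et al. (2002) separate their method from that of Apt and Pedreschi (1994), on definite programs, by examples in which some ground query diverges. For reusable proofs there is a separation in which all ground queries terminate.

The earlier method produces one level mapping for the whole client. It decreases strictly between mutually recursive predicates and weakly otherwise. Adding the height of each predicate in the dependency order makes all decreases strict. So if this mapping is independent of the table, and the mode of $r$ is respected, it gives a reusable proof with one module. By Theorem 12, no implementation of $\mathtt{NEST}_1$ has such a proof, although two modules with trivial level mappings suffice.

Decorte, De Schreye and Vandecasteele (1999) require a decrease only between mutually recursive calls that actually arise from the query. This does not avoid our lower bounds. Sections 3 and 4 use conditions 1 and 2 of Definition 3 only through the conclusion of Lemma 7: each call carries a natural number, independent of the table, which decreases within its module. Taking the classes of mutually recursive predicates as modules, we see that no implementation of `NEST` or `WALK` that respects the mode of $r$ has a table-independent level mapping of that kind.

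De Schreye and Serebrenik (2002) replace level mappings by well-founded orderings. Our rankings are essentially their output-independent orderings, with the library left unconstrained. They observe that orderings and level mappings are equivalent in theory, since both characterize the termination of a fixed program. Corollary 19 shows where this equivalence stops once the proof has to be reusable, even with modules and rewriting allowed.

## 7 Conclusions

For definite well-moded clients, we have determined when ordinal levels improve on reusable proofs by the method of Bossi et al. Up to equivalence of programs, they add nothing if they are bounded by an ordinal smaller than $\omega\cdot2$, or are computable and bounded by an ordinal smaller than $\omega^2$. At either threshold they reach a client that no hierarchy can implement with a reusable proof.

Several ingredients have a history. Apt and Plotkin (1986) show that termination proofs under countable nondeterminism need arbitrarily large recursive ordinals. Their result concerns proofs of a given program, whereas our lower bounds range over all equivalent programs.

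Theorem 12 resembles the strictness of the loop hierarchy of Meyer and Ritchie (1967). That result rests on growth rates, which by Lemma 13 cannot separate our classes. The blocks of Section 3 are a variant of the $\omega^i$-large sets of Ketonen and Solovay (1981).

Measuring a program by the ordinal height of its dialogues with an oracle is also established practice; see Howard (1980) and Xiao and Sun (2026) for Gödel's System T. Theorem 16 shows that the size of ordinals does not by itself explain the reach of the modular method. Hierarchies handle the clients $\mathtt{NEST}_n$, whose ranks approach $\omega^2$, and yet fail on a client whose ranks stay below $\omega\cdot2$.

Two questions are left open. The transformations of Section 5 start from definite clients, and we have not extended them to clients with negation. We have also assumed nothing about the library except its mode. It would be useful to know how the module number changes when the library promises a relation between the sizes of its inputs and outputs.
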